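\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\setx}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfO}{\mathsf{O}}

\begin{document}

\title{An Iterated-Logarithm Law for Interactive Common Randomness Generation from Low-Intensity Poisson and Resampled Countable Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study common randomness (CR) generation from an i.i.d.\ source on a countable alphabet when two terminals exchange $r$ messages over discrete memoryless channels. Consider the bivariate Poisson source with a common component of mean $\alpha\lambda$ and private components of means $\beta\lambda$ at the terminal that speaks first and $\gamma\lambda$ at the other. For fixed $\alpha,\beta,\gamma>0$, $0<\theta<1$ and $\lambda\to0$, we prove that the least communication rate yielding the CR rate $\theta\alpha\lambda\ln(1/\lambda)$ is $\theta\beta\lambda\ln_r(1/\lambda)+O(\lambda)$, uniformly in $r\ge2$. Here $\ln_r$ is the $r$-fold logarithm. On an infinite alphabet, one fixed source can display this whole hierarchy. If one terminal sees the symbol of the other with probability $p\in(0,1)$ and an independent copy otherwise, we determine the $r$-round CR capacity to first order as the communication rate $R$ tends to zero, for every $r\ge2$ and every marginal of infinite support and finite entropy. For Poisson and geometric marginals it is asymptotic to $\frac{p}{1-p}R\ln(1/R)/\ln_r(1/R)$, whereas the one-way capacity is at most $R/(1-p)$. Finally, for every $r$ and $\epsilon>0$ we construct a countable source of infinite entropy whose CR capacity, at every $R>0$, is at most $(1+\epsilon)R$ with $r$ rounds and infinite with $r+1$ rounds.
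\end{abstract}

\section{Introduction}

Two terminals that observe correlated data can use them, together with some communication, to agree on a random variable. Such common randomness (CR) serves as a seed for randomized codes and as raw material for secret keys, and it increases the identification capacity of channels \cite{AD,AC}. The basic question is how much CR a given amount of communication can buy.

Ahlswede and Csisz\'ar \cite{AC} answered this question for finite sources and one-way communication. Labidi, Ezzine, Deppe, Wiese and Boche \cite{Labidi} extended the single-letter formula to countable alphabets and noisy channels, assuming that the self-information of each marginal has a finite second moment. Polish alphabets were treated later in \cite{Polish}. The motivating example in \cite{Labidi} is the Poisson source of optical and molecular communication. The formula is not evaluated there for this source, and the receiver is not allowed to reply. This leaves two questions. What does CR from a Poisson source cost? And how much of that cost is due to the one-way restriction?

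For finite alphabets, the rates achievable with $r$ rounds are described by $r$ auxiliary random variables \cite{Tyagi,LCV,GJ}. This description has been evaluated in few cases. For binary symmetric and Gaussian sources, Liu, Cuff and Verd\'u \cite{LCV} showed that interaction does not increase the number of key bits obtained per communicated bit. Tyagi \cite{Tyagi} and the authors of \cite{LCV} found sources for which it gains a constant factor. Large gains were obtained from pointer-chasing sources by Bafna, Ghazi, Golowich and Sudan \cite{BGGS} and, in the i.i.d.\ setting, by Golowich and Sudan \cite{GS}. For each $r$ and $n$, the latter give a source from which CR of rate $n$ costs $O(r\log n)$ with $r+2$ rounds and at least $\sqrt n/\mathrm{polylog}\,n$ with $r$ rounds. These sources are designed for the given $r$. The lower bound applies when a constant fraction of the available CR is extracted, and a separation at small rates is left open for them \cite[Problem~4.7]{GS}.

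In this work, we determine how the cost of CR depends on the number of rounds for two natural families of countable sources, with the exact leading constant for every $r\ge2$. The first is the Poisson source at low intensity $\lambda$. With $r$ rounds the cost per photon is proportional to the $r$-fold logarithm of $1/\lambda$, so that every further message takes a logarithm of the cost until a constant is reached. We find this cost up to an additive constant that does not depend on $r$. The second family consists of the resampled sources, in which the second terminal sees either the symbol of the first or an independent copy. For every marginal of infinite support and finite entropy, we find the $r$-round capacity to first order at low communication rates. If the marginal has infinite support and satisfies the moment condition of \cite{Labidi}, then for each $r$ the ratio of the $(r+1)$-round capacity to the $r$-round capacity is unbounded. This does not happen for a marginal of finite support. The same bounds also give sources of infinite entropy that are almost useless with $r$ rounds and have infinite capacity with $r+1$ rounds.

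Iterated logarithms are known from the communication complexity of sparse set disjointness \cite{ST} and of equality with small error \cite{BCKWY}. Our protocol is a sieve of the kind used by H{\aa}stad and Wigderson \cite{HW} and by Sa\u{g}lam and Tardos \cite{ST}. The closest information-theoretic work is that of Liu \cite{Liu}, who used such a sieve with a tower of parameters to estimate the correlation of sparse binary variables, and proved lower bounds for one round and for unlimited rounds. Grouping photon slots into frames is also familiar from optical key distribution \cite{KWW}. Our main contribution is the converse. Lower bounds for computing a function do not apply directly, because a CR protocol has no prescribed output and may act on an arbitrarily small part of the source. We instead prove an inequality for the likelihood ratios along each individual transcript (Lemma~\ref{lem:key}). It is combined with the usual single-letterization of interactive protocols \cite{Kaspi,BR,LCV} and with the cut-and-paste identity of \cite{BJKS}.

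\textit{Paper Outline:} Section~\ref{sec:prel} fixes the notation and collects auxiliary facts. Section~\ref{sec:model} describes the model and states the results, all of which follow from a pair of general capacity bounds. The lower bound is proved in Section~\ref{sec:direct} and the upper bound in Section~\ref{sec:converse}. Section~\ref{sec:eval} evaluates the bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Notations}

Information is measured in nats. We write $t^+=\max\{t,0\}$ and $U^t=(U_1,\dots,U_t)$, and $f\sim g$ means $f/g\to1$. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$, and $0\ln(1/0)=0$. For $t>0$, the iterated logarithms are
\[
\ln_0t=t,\qquad \ln_{k+1}t=\max\{1,\ln(\ln_kt)\}.
\]
For $k\ge1$, the function $\ln_k$ is nondecreasing and Lipschitz with constant $e^{-k}$, the ratio $t/\ln_kt$ is nondecreasing, and
\begin{equation}\label{eq:lip}
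\ln_kt-\ln_ks\le\ln(t/s),\qquad 0<s\le t .
\end{equation}
These facts are immediate for $k=1$ and follow for all $k$ by composition.

\subsection{Auxiliary Results}

\begin{definition}
An $r$-round \emph{transcript} for $(X,Y)$ is a finite-valued random variable $\Pi=(U_1,\dots,U_r)$ in which $U_t$ is drawn from a kernel $P_{U_t|XU^{t-1}}$ for odd $t$ and from a kernel $P_{U_t|YU^{t-1}}$ for even $t$. We put
\[
J(\Pi)=I(\Pi;X|Y)+I(\Pi;Y|X),\qquad G(\Pi)=I(\Pi;XY)-J(\Pi)=I(\Pi;X)-I(\Pi;X|Y).
\]
\end{definition}

All these quantities are finite because $\Pi$ is finite-valued. The messages of terminals that use private randomness also form a transcript. Let $\sfS_t$ denote the observation of the speaker in round $t$ and $\sfO_t$ that of the listener. The chain rule gives
\begin{equation}\label{eq:chain}
J(\Pi)=\sum_{t}I(U_t;\sfS_t|\sfO_t,U^{t-1}),\qquad G(\Pi)=\sum_tI(U_t;\sfO_t|U^{t-1}).
\end{equation}

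We will use the channel coding theorem and the Slepian--Wolf theorem for finite alphabets \cite{CK}. The latter says that, for i.i.d.\ pairs $(U_i,V_i)$, the sequence $U^n$ can be described at any rate above $H(U|V)$ so that a decoder knowing $V^n$ recovers it with vanishing error probability. We also need the following estimate.

\begin{lemma}\label{lem:sparse}
Let $\mathcal Z\subseteq\Omega$ be random subsets of a finite set, where $\Omega$ is a function of $V$. If $\E|\mathcal Z|\le z$ and $\E|\Omega|\le\omega$ with $z\le\omega$, then $H(\mathcal Z|V)\le z\ln(e\omega/z)$. In particular, $H(\mathcal Z|V)\le\E|\Omega|$.
\end{lemma}

\begin{proof}
Let $h_b$ be the binary entropy function. By subadditivity and concavity,
\[
H(\mathcal Z|V)\le\sum_j\Pr\{j\in\Omega\}\,h_b\big(\Pr\{j\in\mathcal Z\,|\,j\in\Omega\}\big)\le\E|\Omega|\;h_b\big(\E|\mathcal Z|/\E|\Omega|\big).
\]
Now use $h_b(t)\le t\ln(e/t)$ and the fact that $z\ln(e\omega/z)$ increases in $\omega$ and in $z\in(0,\omega]$.
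\end{proof}

\section{System Model, Definitions and Main Results}\label{sec:model}

\subsection{System Model and Definitions}

Let $P_{XY}$ be a distribution on $\setx\times\setx$, where $\setx$ is countable, and let $(X^n,Y^n)$ consist of $n$ independent samples. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. The terminals are connected by two discrete memoryless channels with finite alphabets and positive capacities, one in each direction. The noise is independent across channel uses and independent of the source. Noiseless links are a special case.

An \emph{$r$-round protocol of rate $R$} works as follows.
\begin{enumerate}
\item Terminal $A$ speaks in the odd rounds and Terminal $B$ in the even rounds. Let $W_t$ be the channel used in round $t$, and let $C(W_t)$ be its capacity.
\item In round $t$, the speaker sends a word $T_t$ of fixed length $n_t$, which is a function of its source sequence and of the outputs it has received so far. The listener receives $Z_t$. The lengths satisfy
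\begin{equation}\label{eq:budget}
\sum_{t=1}^rn_tC(W_t)\le nR .
\end{equation}
\item Terminals $A$ and $B$ compute $K$ and $L$, respectively, from their source sequences and received outputs. Both take values in a finite set $\mathcal K$.
\end{enumerate}

\begin{definition}
A number $H$ is an \emph{achievable CR rate} for $(r,R)$ if there is a constant $c$ with the following property. For all $\epsilon>0$ and all sufficiently large $n$, some $r$-round protocol of rate $R$ satisfies
\begin{equation}\label{eq:ach}
\Pr\{K\ne L\}\le\epsilon,\qquad|\mathcal K|\le e^{cn},\qquad \tfrac1nH(K)>H-\epsilon .
\end{equation}
The \emph{$r$-round CR capacity} $C_r(R)\in[0,\infty]$ is the supremum of the achievable CR rates.
\end{definition}

For $r=1$ and $R=C(W_1)$, this is the capacity studied in \cite{Labidi}. All bounds below hold for every choice of the two channels.

\subsection{Main Results}

The \emph{bivariate Poisson source} is $X=N_0+N_A$, $Y=N_0+N_B$, where $N_0,N_A,N_B$ are independent Poisson variables with means $\alpha\lambda,\beta\lambda,\gamma\lambda$. One may think of $N_0$ as the photons registered by both terminals in a time slot, and of $N_A,N_B$ as the photons registered by only one. For small $\lambda$, the entropy of $N_0$ is $\alpha\lambda\ln(1/\lambda)+O(\lambda)$. The rate needed to extract a fraction $\theta$ of its leading term is
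\[
R_r(\theta)=\inf\{R>0:\ C_r(R)\ge\theta\alpha\lambda\ln(1/\lambda)\}.
\]

\begin{theorem}\label{thm:poisson}
Fix $\alpha,\beta,\gamma>0$ and $\theta\in(0,1)$. There are $c_0,\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$ and all $r\ge2$,
\begin{equation}\label{eq:law}
\big|R_r(\theta)-\theta\beta\lambda\ln_r(1/\lambda)\big|\le c_0\lambda\qquad\text{and}\qquad R_r(\theta)\ge\lambda/c_0 .
\end{equation}
For one-way communication, $R_1(\theta)=\Theta(\lambda\ln(1/\lambda))$. For fixed $r\ge2$ and $\rho>0$,
\begin{equation}\label{eq:curve}
C_r\big(\rho\lambda\ln_r(1/\lambda)\big)\sim\min\{1,\rho/\beta\}\,\alpha\lambda\ln(1/\lambda),\qquad\lambda\to0 .
\end{equation}
\end{theorem}

\begin{remark}
Let $r^*$ be the least $r$ with $\ln_r(1/\lambda)=1$. By \eqref{eq:law}, a bounded cost per photon is possible if and only if $r\ge r^*-O(1)$. The leading term contains only the private intensity of the first speaker. Hence the terminal with the smaller private intensity should start, whatever the parity of $r$.
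\end{remark}

In Theorem~\ref{thm:poisson} the source varies with $\lambda$. An infinite alphabet contains arbitrarily rare symbols, so one fixed source can contain all scales at once. For a distribution $P$ with $P(x)>0$ for all $x\in\setx$ and for $p\in(0,1)$, the \emph{resampled source} is
\begin{equation}\label{eq:resampled}
P_{XY}(x,y)=p\,P(x)\mathbf 1\{x=y\}+(1-p)P(x)P(y).
\end{equation}
For uniform $P$ and no communication, it was studied in \cite{CMN}. Put $\imath(x)=\ln(1/P(x))$ and
\begin{equation}\label{eq:Gamma}
\Gamma_r(R)=\sup\Big\{p\sum_x\theta_xP(x)\imath(x):\ \theta\in[0,1]^{\setx},\ (1-p)\sum_x\theta_xP(x)\ln_r\frac1{P(x)}\le R\Big\}.
\end{equation}
The supremum is reached by spending the budget on the rarest symbols first.

\begin{theorem}\label{thm:resampled}
Let $\setx$ be countably infinite and $H(P)<\infty$. The source \eqref{eq:resampled} has the following properties.
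\begin{enumerate}
\item[(a)] $C_1(R)\le R/(1-p)$ for all $R>0$.
\item[(b)] For every fixed $r\ge2$, $C_r(R)\sim\Gamma_r(R)$ and $C_r(R)/R\to\infty$ as $R\to0$.
\item[(c)] If $P$ is Poisson or geometric, then for every fixed $r\ge2$,
\[
C_r(R)\sim\frac p{1-p}\cdot\frac{R\ln(1/R)}{\ln_r(1/R)},\qquad R\to0 .
\]
\item[(d)] If $\E[\ln^2P(X)]<\infty$, then $\limsup_{R\to0}C_{r+1}(R)/C_r(R)=\infty$ for every $r\ge1$.
\end{enumerate}
\end{theorem}

The assumption in (d) is the moment condition of \cite{Labidi}. Without any entropy constraint, one round can decide whether the capacity is finite.

\begin{theorem}\label{thm:allornothing}
There are sources with $P_{XY}(x,y)=P_{XY}(y,x)$ and the following properties.
\begin{enumerate}
\item[(a)] For every $r\ge1$ and $\epsilon\in(0,1)$, some countable source has $C_r(R)\le(1+\epsilon)R$ and $C_{r+1}(R)=\infty$ for all $R>0$.
\item[(b)] Some countable source has $C_r(R)<\infty$ for all $r$ and $R$, but $\sup_rC_r(R)=\infty$ for all $R>0$.
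\item[(c)] For every $r\ge1$, $\epsilon\in(0,1)$ and $N>0$, some binary source has $C_r(R)\le(1+\epsilon)R$ for all $R>0$ and $C_{r+1}(R)\ge NR$ for all sufficiently small $R$.
\end{enumerate}
The sources in (a) and (b) have infinite entropy.
\end{theorem}

The three theorems follow from two general bounds. For $M\ge1$ and $\eta\in(0,1]$, define
\begin{equation}\label{eq:ell}
\ell_1(M,\eta)=M,\qquad\ell_r(M,\eta)=\max\Big\{\frac\eta6,\ \ln_{r-1}M-\frac8\eta\Big\}\quad(r\ge2).
\end{equation}

\begin{theorem}\label{thm:bounds}
Let $r\ge1$ and $R>0$.
\begin{enumerate}
\item[(a)] For an arbitrary source, put
\[
a(x)=\Pr\{X=Y=x\},\quad b(x)=\Pr\{X=x,Y\ne x\},\quad q(x)=\Pr\{X=x\text{ or }Y=x\}.
\]
Let $\theta\in[0,1]^{\setx}$ be supported on finitely many symbols, all with $a(x)>0$. Then
\[
\sum_x\theta_x\Big[b(x)\ln_r\frac1{q(x)}+16q(x)\Big]<R\quad\Longrightarrow\quad C_r(R)\ge\sum_x\theta_x\Big[a(x)\ln\frac1{a(x)}-q(x)\Big].
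\]
\item[(b)] Suppose that $P_{XY}(x,y)=w\,\mu(x)\nu(y)+\sigma(x,y)$, where $w>0$, $\sigma\ge0$, and $\mu,\nu$ are strictly positive distributions on $\setx$. For $x$ with $\sigma(x,x)>0$, put
\[
M_x=\ln\frac e{\sigma(x,x)},\qquad\eta_x=\min\Big\{1,\frac{\nu(x)}{\mu(x)}\Big\},\qquad\ell_x=\ell_r(M_x,\eta_x).
\]
Then, with the sums over $x$ restricted to these symbols,
\begin{equation}\label{eq:upper}
C_r(R)\le R+\sum_{x\ne y}\sigma(x,y)\ln\frac e{\sigma(x,y)}+\sup\Big\{\sum_x\theta_x\sigma(x,x)M_x:\ \theta\in[0,1]^{\setx},\ \sum_x\theta_xw\mu(x)\ell_x\le R\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

In each bound, we call the coefficient of $\theta_x$ in the CR rate the \emph{gain} of $x$, and its coefficient in the rate constraint the \emph{cost} of $x$. The numerical constants are not optimized.

\begin{remark}
If $P$ in \eqref{eq:resampled} has finite support, then \eqref{eq:upper} gives $C_r(R)\le sR$ with a constant $s$ independent of $r$ and $R$, since $\ell_x\ge1/6$. The infinite alphabet is therefore essential in Theorem~\ref{thm:resampled}.
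\end{remark}

\section{Direct Proof of Theorem~\ref{thm:bounds}}\label{sec:direct}

We first treat a single symbol $x$ and drop it from the notation. Let $\xi_i=\mathbf 1\{X_i=x\}$ and $\zeta_i=\mathbf 1\{Y_i=x\}$. We say that Terminal $A$ has a \emph{point} in slot $i$ if $\xi_i=1$, and that Terminal $B$ has one if $\zeta_i=1$. A slot is \emph{occupied} if at least one terminal has a point in it. This happens with probability $q$, independently across slots. The terminals will take turns locating their points with increasing precision, each looking only where the other has reported a point.

\begin{lemma}\label{lem:sieve}
For every $r\ge1$, there are a block length $m$ and a deterministic transcript $(U_1,\dots,U_{r'})$ for $(\xi^m,\zeta^m)$ with $r'\le r$ such that
\begin{equation}\label{eq:sievecost}
\sum_{t}H(U_t|\sfO_t,U^{t-1})\le m\big[b\ln_r(1/q)+16q\big].
\end{equation}
The last message is a set of occupied slots that contains every slot $i$ with $\xi_i=\zeta_i=1$.
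\end{lemma}

\begin{proof}
We prove \eqref{eq:sievecost} with $9$ in place of $16$ when $r=1$ or $\ln_r(1/q)\ge2$. This suffices. In the remaining case, let $r'$ be the largest index with $\ln_{r'}(1/q)\ge2$, or $r'=1$ if there is none. Then $r'<r$ and $\ln_{r'}(1/q)<e^2\le\ln_r(1/q)+7$, so we can use $r'$ rounds.

\textbf{Code Construction:} Put $k_t=\ln_{r-t+1}(1/q)$ for $1\le t\le r$. If $r\ge2$, then $k_1\ge2$ and $k_{t+1}=e^{k_t}$, so that $k_t\ge t+1$ and $k_r=\ln(1/q)$. Let $m_r=1$. For $t<r$, let $m_t\ge1$ be the largest power of two with
\[
qm_t\le2^{-t}e^{-k_t}=2^{-t}/k_{t+1}.
\]
It exists because $2^{r-1}k_r\le2^{k_r-2}k_r\le e^{k_r}=1/q$. We have $m_1\ge\dots\ge m_r$. The numbers $\delta_t=qm_t\le1$ satisfy
\begin{equation}\label{eq:delta}
\delta_t\le2^{-t}/k_{t+1}\quad(t<r),\qquad\ln(1/\delta_t)\le k_t+(t+1)\ln2\quad(t\le r).
\end{equation}
In particular, $\ln(e/\delta_t)\le2k_t$ for $t\ge2$, since then $k_t\ge\max\{t+1,e^2\}$.

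Let $m=m_1$. Divide the block into consecutive intervals of length $m_t$, called the cells of level $t$. These partitions are nested. The message $U_1$ contains the single cell of level $1$ if Terminal $A$ has a point in it, and is empty otherwise. For $t\ge2$, $U_t$ is the set of cells of level $t$ that lie inside a cell of $U_{t-1}$ and contain a point of the speaker. Since $m_r=1$, the last message has the required form.

\textbf{Rate Analysis:} Split $U_t$ into the set $U_t'$ of cells that contain a point of the listener and the set $U_t''$ of the other cells. All entropies below are conditioned on $(\sfO_t,U^{t-1})$ and are bounded by Lemma~\ref{lem:sparse}. We use that the expected number of ordered pairs of distinct occupied slots in a common cell of level $s$ is at most
\begin{equation}\label{eq:pairs}
m\,m_s\,q^2=mq\delta_s .
\end{equation}

\emph{The sets $U_t'$.} Let $\Omega$ be the set of cells of level $t$ that contain a point of the listener and, if $t\ge2$, lie inside a cell of $U_{t-1}$. The listener knows $\Omega$, and $\E|\Omega|\le mq$. Hence $U_1'$ and $U_2'$ each have entropy at most $mq$. For $t\ge3$, a cell of $\Omega\setminus U_t'$ contains a point of the listener and none of the speaker. Its ancestor of level $t-2$ belongs to $U_{t-2}$ and so contains a point of the speaker. By \eqref{eq:pairs}, $\E|\Omega\setminus U_t'|\le mq\delta_{t-2}$. The entropies of $U_3',\dots,U_r'$ therefore add up to at most
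\[
mq\sum_{t=3}^r\delta_{t-2}\ln\frac e{\delta_{t-2}}\le mq\sum_{j\ge1}2^{-j}(1+j\ln2)=(1+2\ln2)mq .
\]

\emph{The set $U_1''$.} It is nonempty only if some slot has $\xi_i=1$ and $\zeta_i=0$, which has probability at most $mb\le1$. Using $b\ln(eq/b)\le q$ and \eqref{eq:delta}, its entropy is at most
\[
mb\ln\frac e{mb}=mb\ln\frac1{\delta_1}+mb\ln\frac{eq}b\le mbk_1+(1+2\ln2)mq .
\]

\emph{The sets $U_t''$ for $t\ge2$.} Now let $\Omega$ be the set of all cells of level $t$ inside the cells of $U_{t-1}$. Since $\E|U_{t-1}|\le mq$, we have $\E|\Omega|\le mq\delta_{t-1}/\delta_t$. A cell of $U_t''$ contains a point of the speaker and none of the listener, while its parent contains a point of the listener. By \eqref{eq:pairs}, $\E|U_t''|\le mq\delta_{t-1}$. The entropies of $U_2'',\dots,U_r''$ add up to at most
\[
mq\sum_{t=2}^r\delta_{t-1}\ln\frac e{\delta_t}\le mq\sum_{t\ge2}2^{-(t-1)}\cdot2=2mq .
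\]
The total is at most $mbk_1+(6+4\ln2)mq\le m[b\ln_r(1/q)+9q]$.
\end{proof}

We now prove part (a) of Theorem~\ref{thm:bounds}.

\textbf{Encoding and Decoding:} For each $x$ in the support of $\theta$, let $m(x)$ be the block length of Lemma~\ref{lem:sieve}. Apply that lemma to each of the first $\lfloor\theta_xn/m(x)\rfloor$ blocks of $m(x)$ slots. The protocols for different symbols run in parallel. For fixed $x$ and $t$, the messages $U_t$ and the side information $(\sfO_t,U^{t-1})$ are finite-valued and i.i.d.\ across blocks. The speaker compresses these messages with a Slepian--Wolf code, and sends the indices for all $x$ with a channel code of rate close to $C(W_t)$. By \eqref{eq:sievecost} and the strict inequality in the hypothesis, the codes can be chosen so that \eqref{eq:budget} holds and each has vanishing error probability. In later rounds, each terminal uses its own estimates of the earlier messages.

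\textbf{Error Analysis:} Let $K^*$ be the list of all messages $U_t$, for all symbols and blocks, in an error-free run. Let $K$ and $L$ be the two terminals' versions of this list. There are finitely many pairs $(x,t)$, so a union bound gives $\Pr\{K=L=K^*\}\to1$. The list ranges over a set of size at most $e^{cn}$, with $c$ independent of $n$. By Fano's inequality, $H(K)\ge H(K^*)-o(n)$.

\textbf{Entropy:} Put $F_i=x$ if $X_i=Y_i=x$ and slot $i$ is used for $x$, and $F_i=*$ if there is no such $x$. The $F_i$ are independent, and hence
\[
H(F^n)\ge\sum_x\big(\theta_xn-m(x)\big)\,a(x)\ln\frac1{a(x)},
\]
where the sum is over the support of $\theta$. The set $\{i:F_i=x\}$ is contained in the union of the last messages for $x$. This union is determined by $K^*$ and has expected size at most $\theta_xnq(x)$. By Lemma~\ref{lem:sparse}, $H(F^n|K^*)\le n\sum_x\theta_xq(x)$. Since $H(K^*)\ge H(F^n)-H(F^n|K^*)$, the claimed rate is achievable. \hfill$\square$

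\section{Converse Proof of Theorem~\ref{thm:bounds}}\label{sec:converse}

The proof has three steps. We reduce to transcripts for one sample, then prove an inequality for transcripts with binary inputs, and finally apply it to each symbol.

\subsection{Reduction to One Sample}

For noiseless links, the next lemma is standard \cite{Kaspi,LCV,GJ}. We give a proof that covers noisy channels and countable alphabets.

\begin{lemma}\label{lem:single}
Let $H$ be achievable for $(r,R)$ and let $\delta>0$. There are a countably valued random variable $V$ and $r$-round transcripts $\Pi_v$ for one sample $(X,Y)$ such that
\[
\E\,J(\Pi_V)\le R+\delta,\qquad H\le R+\E\,G(\Pi_V)+\delta .
\]
\end{lemma}

\begin{proof}
Take a protocol satisfying \eqref{eq:ach}. By Fano's inequality, $H(K|L)$ and $H(L|K)$ are at most $\Delta=\ln2+\epsilon cn$. The outputs $Z=(Z_1,\dots,Z_r)$ form a transcript for $(X^n,Y^n)$. Put $h_t=H(Z_t|T_t)=H(Z_t|\sfS_t,Z^{t-1})$. Since the channels are memoryless,
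\begin{equation}\label{eq:cap}
\sum_t\big(H(Z_t)-h_t\big)=\sum_tI(T_t;Z_t)\le nR .
\end{equation}
In particular, $J(Z)\le nR$ by \eqref{eq:chain}.

Let $Z_A$ and $Z_B$ collect the outputs received by $A$ and by $B$. Since $K$ is a function of $(X^n,Z_A)$ and $L$ is a function of $(Y^n,Z_B)$,
\begin{align*}
I(K;Z)&=I(K;Z_A)+I(K;Z_B|Z_A)\\
&\le\Delta+I(Y^n,Z_B;Z_A)+I(X^n;Z_B|Z_A)\\
&=\Delta+H(Z)-H(Z_A|Y^n,Z_B)-H(Z_B|X^n,Z_A).
\end{align*}
Moreover,
\[
H(Z_B|X^n,Z_A)=H(Z|X^n)-H(Z_A|X^n)\ge\sum_{t\text{ odd}}h_t+\sum_{t\text{ even}}\big[H(Z_t|\sfO_t,Z^{t-1})-H(Z_t)\big].
\]
The same bound with odd and even exchanged holds for $H(Z_A|Y^n,Z_B)$. Together with \eqref{eq:chain} and \eqref{eq:cap}, this gives $I(K;Z)\le nR+G(Z)+\Delta$.

Let $K'$ be the output of the last speaker, and let $\Pi$ be $Z$ with $K'$ appended to the last message. This is still an $r$-round transcript. As $H(K'|\sfO_r,Z)\le\Delta$, \eqref{eq:chain} gives $J(\Pi)\le nR+\Delta$ and
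\[
G(\Pi)\ge G(Z)+H(K'|Z)-\Delta\ge G(Z)+H(K|Z)-2\Delta .
\]
Hence $H(K)=I(K;Z)+H(K|Z)\le nR+G(\Pi)+3\Delta$.

Now put $V_i=(X^{i-1},Y_{i+1}^n)$, which is independent of $(X_i,Y_i)$. Given $V_i$, the variable $\Pi$ is an $r$-round transcript for $(X_i,Y_i)$, because Terminal $A$ can privately draw $X_{i+1}^n$ given $Y_{i+1}^n$ and Terminal $B$ can privately draw $Y^{i-1}$ given $X^{i-1}$. By the independence of the samples,
\begin{align*}
I(\Pi;X_i|V_i)&\ge I(\Pi;X_i|X^{i-1}),\\
I(\Pi;X_i|Y_i,V_i)&\le I(\Pi;X_i|X^{i-1},Y^n),\\
I(\Pi;Y_i|X_i,V_i)&\le I(\Pi;Y_i|X^n,Y_{i+1}^n).
\end{align*}
Summed over $i$, the right-hand sides give $I(\Pi;X^n)$, $I(\Pi;X^n|Y^n)$ and $I(\Pi;Y^n|X^n)$. Thus $V=(i,V_i)$, with $i$ uniform on $\{1,\dots,n\}$, satisfies $\E J(\Pi_V)\le J(\Pi)/n$ and $\E G(\Pi_V)\ge G(\Pi)/n$. It remains to take $\epsilon$ small and $n$ large.
\end{proof}

\subsection{An Inequality for Binary Inputs}

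The following lemma is the core of the converse. It bounds the evidence that $r$ rounds can give for the input $(1,1)$ against $(0,0)$ in terms of what they reveal on the inputs $(1,0)$ and $(0,1)$. There is no additive error term, which is why the bound remains useful at arbitrarily small rates.

\begin{lemma}\label{lem:key}
Consider an $r$-round transcript with inputs in $\{0,1\}$ and strictly positive kernels. Let $Q_{ij}$ be its law when $A$ has input $i$ and $B$ has input $j$. For $M\ge1$ and $\eta\in(0,1]$, put
\[
g=\E_{Q_{11}}\min\Big\{\ln\frac{Q_{11}}{Q_{00}},\,M\Big\},\qquad D=D(Q_{10}\|Q_{00})+\eta\,D(Q_{01}\|Q_{00}).
\]
Then $0\le g\le M$ and $\ell_r(M,\eta)\,g\le MD$.
\end{lemma}

\begin{proof}
All expectations are taken under $Q_{11}$. Let
\[
s_t=\ln\frac{P(U_t\,|\,\sfS_t=1,U^{t-1})}{P(U_t\,|\,\sfS_t=0,U^{t-1})},\qquad s=\sum_{t=1}^rs_t=\ln\frac{Q_{11}}{Q_{00}} .
\]
Then $\E[e^{-s_t}|U^{t-1}]=1$ and $\E e^{-s}=1$. Define
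\[
\varphi(u)=u+e^{-u}-1\ge0,\qquad h(u)=\min\{u,M\}+e^{-u}-1\ge0 .
\]
We have $g=\E h(s)\ge0$, and $g\le M$ is clear. If $r=1$, then $g\le\E s=D(Q_{10}\|Q_{00})\le D$, as claimed. From now on, $r\ge2$.

\emph{Step 1: a bound for small likelihood ratios.} The function $k(v)=2v^2\ln v-v^2+1$ has $k(1)=k'(1)=0$ and $k''(v)=4+4\ln v$. Taylor's formula at $v=e^{u/2}$ gives $\varphi(u)\le(2+u^+)(1-e^{-u/2})^2$. Since $h=\varphi$ on $(-\infty,M]$ and $h$ decreases on $[M,\infty)$,
\begin{equation}\label{eq:hbound}
h(u)\le\big(2+\min\{u^+,M\}\big)(1-e^{-u/2})^2\qquad\text{for all }u .
\end{equation}
The product form of the transcript gives $Q_{11}Q_{00}=Q_{10}Q_{01}$ pointwise; this is the cut-and-paste identity of \cite{BJKS}. Using the triangle inequality and $\sum(\sqrt Q-\sqrt{Q'})^2\le D(Q\|Q')$, we get
\begin{equation}\label{eq:hell}
\E(1-e^{-s/2})^2=\sum\big(\sqrt{Q_{11}}-\sqrt{Q_{00}}\big)^2=\sum\big(\sqrt{Q_{10}}-\sqrt{Q_{01}}\big)^2\le2D/\eta .
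\end{equation}
Hence $g\le(2+M)\,2D/\eta\le6MD/\eta$. This is the claim for the first entry of the maximum in \eqref{eq:ell}. For the second entry, we may assume that $\ln_{r-1}M>8/\eta$.

\emph{Step 2: $D$ as the mean of a nonnegative variable.} The density of $Q_{10}$ with respect to $Q_{11}$ on the first $t$ messages is $\exp(-\sum_{j\le t,\,j\text{ even}}s_j)$. Therefore
\[
D(Q_{10}\|Q_{00})=\sum_{t\text{ odd}}\E\Big[s_t\exp\Big(-\sum_{j<t,\ j\text{ even}}s_j\Big)\Big].
\]
Here $s_t$ can be replaced by $\varphi(s_t)$, because $\E[e^{-s_t}-1|U^{t-1}]=0$. The same applies to $D(Q_{01}\|Q_{00})$. Thus $D=\E d$, where
\[
d=\sum_{t=1}^rd_t,\qquad d_t=\kappa_t\,\varphi(s_t)\exp\Big(-\sum_{j<t,\ t-j\text{ odd}}s_j\Big)\ge0,
\]
with $\kappa_t=1$ for odd $t$ and $\kappa_t=\eta$ for even $t$.

\emph{Step 3: a bound along each transcript.} Put $v_t=\max\{1,s_1^++\dots+s_t^+\}$. Since $u^+\le1+\varphi(u)$ and $d_1=\varphi(s_1)$, we have $v_1\le1+d_1$. For $t\ge2$, we have $d_t\ge\eta e^{-v_{t-1}}\varphi(s_t)$, and so
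\[
v_t\le v_{t-1}+1+e^{v_{t-1}}d_t/\eta\le e^{v_{t-1}}(1+d_t/\eta)\le e^{v_{t-1}+d_t}/\eta .
\]
As $v_{t-1}\ge1$, it follows that $\ln_1v_t\le v_{t-1}+d_t+\ln(1/\eta)$. Applying $\ln_{t-2}$, which is nondecreasing and Lipschitz with constant $e^{-(t-2)}$, gives
\[
\ln_{t-1}v_t\le\ln_{t-2}v_{t-1}+e^{-(t-2)}\big(d_t+\ln(1/\eta)\big).
\]
We sum over $t=2,\dots,r$ and obtain
\begin{equation}\label{eq:path}
\ln_{r-1}v_r\le1+d+2\ln(1/\eta).
\end{equation}
Let $y=\ln_{r-1}M-1-2\ln(1/\eta)$. Since $s\le v_r$, \eqref{eq:path} and \eqref{eq:lip} imply
\begin{equation}\label{eq:path2}
d\ge y-\big(\ln(M/s)\big)^+\qquad\text{whenever }s>0 .
\end{equation}

\emph{Step 4: combining the bounds.} Our assumption $\ln_{r-1}M>8/\eta$ gives $7\le y\le\ln M-1$. Hence $\tau=Me^{1-y}$ lies in $[2,M]$. The function $u\mapsto y+\ln u-yu$ is concave and is nonnegative at $u=e^{1-y}$ and at $u=1$, so it is nonnegative between these points. Taking $u=\min\{s,M\}/M$ in \eqref{eq:path2}, we find
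\[
h(s)\le\min\{s,M\}\le Md/y\qquad\text{on }\{s>\tau\}.
\]
On $\{s\le\tau\}$ we use \eqref{eq:hbound} and \eqref{eq:hell}. Altogether,
\[
g\le\frac{MD}y+(2+\tau)\frac{2D}\eta\le MD\Big(\frac1y+\frac{4e^{1-y}}\eta\Big).
\]
Now $(1/y+u)^{-1}\ge y-uy^2$ for $u\ge0$, and $4y^2e^{1-y}\le1$ for $y\ge7$. Therefore
\[
MD\ge(y-1/\eta)\,g\ge\big(\ln_{r-1}M-8/\eta\big)g . \qedhere
\]
\end{proof}

\subsection{From Binary Inputs to the Source}

Let $\Sigma=\sum_{x\ne y}\sigma(x,y)\ln(e/\sigma(x,y))$ denote the second term in \eqref{eq:upper}.

\begin{lemma}\label{lem:symbols}
In the setting of Theorem~\ref{thm:bounds}(b), let $\Pi$ be an $r$-round transcript for $(X,Y)$ with strictly positive kernels. Then there is $\theta\in[0,1]^{\setx}$ with
\[
G(\Pi)\le\Sigma+\sum_x\theta_x\sigma(x,x)M_x,\qquad J(\Pi)\ge\sum_x\theta_xw\mu(x)\ell_x .
\]
\end{lemma}

\begin{proof}
Generate the source from a hidden variable $E$ as follows. With probability $w$, put $E=*$ and draw $(X,Y)$ from $\mu\times\nu$. With probability $\sigma(x,y)$, put $E=(X,Y)=(x,y)$. Then $E-(X,Y)-\Pi$ is a Markov chain. Let $Q_{xy}$ be the law of $\Pi$ on the input $(x,y)$. A star in the first or second index denotes averaging over $\mu$ or $\nu$, respectively.

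By the Markov chain, $I(\Pi;X|Y)=I(\Pi;X,E|Y)\ge w\,I(\Pi;X|Y,E=*)$, and likewise with $X$ and $Y$ exchanged. Given $E=*$, the inputs are independent, so $I(\Pi;X|Y,E=*)\ge I(\Pi;X|E=*)$, and likewise for $Y$. This has two consequences. First,
\begin{equation}\label{eq:Jlower}
J(\Pi)\ge w\sum_x\big[\mu(x)D(Q_{x*}\|Q_{**})+\nu(x)D(Q_{*x}\|Q_{**})\big].
\end{equation}
Second, $J(\Pi)\ge w\,I(\Pi;XY|E=*)=I(\Pi;XY|E)$, so that $G(\Pi)\le I(\Pi;E)$.

Let $j$ range over the pairs with $\sigma(j)>0$. Put $z_j=Q_j/Q_{**}$ and $M_j=\ln(e/\sigma(j))$. The $z_j$ are uniformly bounded, since $Q_{**}$ is a positive distribution on a finite set. The law $\bar Q$ of $\Pi$ has density $\bar z=w+\sum_j\sigma(j)z_j$ with respect to $Q_{**}$, and
\[
I(\Pi;E)=\sum_j\sigma(j)\,\E_{Q_j}\ln z_j-D(\bar Q\|Q_{**}).
\]
Since $\ln z_j-M_j=\ln(\sigma(j)z_j)-1\le\ln\bar z-1$, we have pointwise
\[
\sum_j\sigma(j)z_j(\ln z_j-M_j)^+\le\bar z(\ln\bar z-1)^+\le\bar z\ln\bar z-\bar z+1 .
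\]
The mean of the right-hand side under $Q_{**}$ is $D(\bar Q\|Q_{**})$. Hence
\begin{equation}\label{eq:Gupper}
G(\Pi)\le\sum_j\sigma(j)g_j,\qquad g_j=\E_{Q_j}\min\{\ln z_j,M_j\}.
\end{equation}
The pairs off the diagonal contribute at most $\Sigma$.

For a pair $j=(x,x)$, define a transcript with binary inputs as follows. A terminal with input $1$ runs $\Pi$ on the symbol $x$. A terminal with input $0$ runs $\Pi$ on a privately drawn symbol, with law $\mu$ for $A$ and $\nu$ for $B$. The resulting kernels are averages of positive kernels and so are positive. The laws $Q_{11},Q_{10},Q_{01},Q_{00}$ of this transcript are $Q_{xx},Q_{x*},Q_{*x},Q_{**}$. Put $\theta_x=g_{(x,x)}/M_x$. By Lemma~\ref{lem:key}, $\theta_x\in[0,1]$ and
\[
\mu(x)\ell_x\theta_x\le\mu(x)D(Q_{x*}\|Q_{**})+\nu(x)D(Q_{*x}\|Q_{**}),
\]
where we used $\mu(x)\eta_x\le\nu(x)$. The claim follows from \eqref{eq:Jlower} and \eqref{eq:Gupper}.
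\end{proof}

To finish the converse, let $H$ be achievable and take the transcripts $\Pi_v$ of Lemma~\ref{lem:single}. Mix each of their kernels with a small multiple of the uniform distribution. This changes the laws $Q_{xy}$ by an amount that is small uniformly in $(x,y)$. Since $\Pi_v$ is finite-valued, we can make the kernels positive while changing $J(\Pi_v)$ and $G(\Pi_v)$ by at most $\delta$. Now apply Lemma~\ref{lem:symbols} for each $v$ and average the resulting vectors $\theta$ over $V$. If $\Phi(R)$ denotes the supremum in \eqref{eq:upper}, we obtain
\[
H\le R+\Sigma+\Phi(R+2\delta)+2\delta .
\]
Scaling $\theta$ shows that $\Phi(R+2\delta)\le(1+2\delta/R)\Phi(R)$. Letting $\delta\to0$ proves \eqref{eq:upper}. \hfill$\square$

\section{Evaluation of the Bounds}\label{sec:eval}

\subsection{Proof of Theorem~\ref{thm:poisson}}

Put $\Lambda=\ln(1/\lambda)$ and $\kappa=\alpha+\beta+\gamma$. The implied constants in the proof of \eqref{eq:law} do not depend on $r$.

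\emph{Upper bound on $R_r(\theta)$.} We apply Theorem~\ref{thm:bounds}(a) to the single symbol $x=1$, for which
\[
a(1)=\alpha\lambda+O(\lambda^2),\qquad b(1)=\beta\lambda+O(\lambda^2),\qquad q(1)=\kappa\lambda+O(\lambda^2).
\]
Its gain is $\alpha\lambda(\Lambda+O(1))$. By \eqref{eq:lip}, its cost is $\beta\lambda\ln_r(1/\lambda)+O(\lambda)$. The required CR rate is reached with $\theta_1=\theta(1+O(1/\Lambda))$, which is at most $1$ for small $\lambda$. Since $\ln_r(1/\lambda)\le\Lambda$,
\begin{equation}\label{eq:Rupper}
R_r(\theta)\le\theta\beta\lambda\ln_r(1/\lambda)+O(\lambda),\qquad r\ge1 .
\end{equation}

\emph{Lower bound on $R_r(\theta)$.} In Theorem~\ref{thm:bounds}(b), let $w=e^{-\alpha\lambda}$, let $\mu,\nu$ be the laws of $N_A,N_B$, and let $\sigma(x,y)=\Pr\{N_0\ge1,X=x,Y=y\}$. Then $\sigma(x,y)=0$ unless $x,y\ge1$. There are $2k-1$ such pairs with $\max\{x,y\}=k$, and each has
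\[
\sigma(x,y)\le\Pr\{N_0+N_A+N_B\ge k\}\le(\kappa\lambda)^k .
\]
Since $t\ln(e/t)$ increases on $(0,1]$, all pairs other than $(1,1)$ together contribute $O(\lambda^2\Lambda)$ to \eqref{eq:upper}. For the symbol $1$ we have
\[
\sigma(1,1)=\alpha\lambda e^{-\kappa\lambda},\qquad w\mu(1)=\beta\lambda e^{-(\alpha+\beta)\lambda},\qquad M_1=\Lambda+O(1),\qquad\eta_1\to\min\{1,\gamma/\beta\}.
\]
With $\ell=\ell_r(M_1,\eta_1)$, we conclude that
\begin{equation}\label{eq:Cupper}
C_r(R)\le R+O(\lambda^2\Lambda)+M_1\min\Big\{\alpha\lambda,\ \frac{\alpha R}{\beta\ell}\Big\}.
\end{equation}
For $r=1$ we have $\ell=M_1$, so $C_1(R)\le(1+\alpha/\beta)R+O(\lambda^2\Lambda)$. Together with \eqref{eq:Rupper}, this gives $R_1(\theta)=\Theta(\lambda\Lambda)$.

For $r\ge2$ we have $\ell=\ln_r(1/\lambda)+O(1)$ and $\ell\ge\eta_1/6$. By \eqref{eq:Rupper}, it suffices to consider rates $R=O(\lambda\ln\Lambda)$. If such a rate satisfies $C_r(R)\ge\theta\alpha\lambda\Lambda$, then \eqref{eq:Cupper} yields
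\[
R\ge\theta\beta\lambda\ell\,\big(1-O(\ln\Lambda/\Lambda)\big).
\]
Since $\ell=O(\ln\Lambda)$, both lower bounds in \eqref{eq:law} follow.

Finally, fix $r\ge2$ and let $R=\rho\lambda\ln_r(1/\lambda)$. Then $R=o(\lambda\Lambda)$ and $\ell\sim\ln_r(1/\lambda)\to\infty$. The upper bound in \eqref{eq:curve} follows from \eqref{eq:Cupper}. The lower bound follows from Theorem~\ref{thm:bounds}(a) with any fixed $\theta_1<\min\{1,\rho/\beta\}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:resampled}}

We use $w=1-p$, $\mu=\nu=P$ and $\sigma(x,y)=pP(x)\mathbf 1\{x=y\}$. Then $\Sigma=0$, $\eta_x=1$ and $M_x=\imath(x)+\ln(e/p)$. Also,
\[
pP(x)\le a(x)\le P(x),\qquad b(x)\le(1-p)P(x),\qquad P(x)\le q(x)\le2P(x).
\]

(a) For $r=1$, each symbol has gain $p/(1-p)$ times its cost in \eqref{eq:upper}. Thus $C_1(R)\le R+pR/(1-p)$.

(b) Using only one symbol $x$ in \eqref{eq:Gamma} shows that, for small $R$,
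\begin{equation}\label{eq:onesymbol}
\frac{\Gamma_r(R)}R\ge\frac p{1-p}\cdot\frac{\imath(x)}{\ln_r(1/P(x))} .
\end{equation}
The right-hand side is unbounded in $x$ for $r\ge2$. Hence $\Gamma_r(R)/R\to\infty$.

Fix $\epsilon\in(0,1/2)$. Outside a finite set $\mathcal F$ of symbols, the gains and costs in both parts of Theorem~\ref{thm:bounds} compare with those in \eqref{eq:Gamma} as follows:
\begin{gather*}
M_x\le(1+\epsilon)\imath(x),\qquad\ell_x\ge(1-\epsilon)\ln_r\frac1{P(x)},\qquad a(x)\ln\frac1{a(x)}-q(x)\ge(1-\epsilon)pP(x)\imath(x),\\
b(x)\ln_r\frac1{q(x)}+16q(x)\le(1+\epsilon)(1-p)P(x)\ln_r\frac1{P(x)} .
\end{gather*}
On $\mathcal F$, the ratio of gain to cost in \eqref{eq:Gamma} and in \eqref{eq:upper} is at most some $s<\infty$. So \eqref{eq:upper} gives
\[
C_r(R)\le(1+s)R+\frac{1+\epsilon}{1-\epsilon}\,\Gamma_r(R).
\]
Conversely, take $\theta$ feasible in \eqref{eq:Gamma}. Set it to zero on $\mathcal F$ and outside a large finite set, and divide it by $1+2\epsilon$. Theorem~\ref{thm:bounds}(a) applies to the result. Taking the supremum gives
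\[
C_r(R)\ge\frac{1-\epsilon}{1+2\epsilon}\big(\Gamma_r(R)-sR\big).
\]
Since $R=o(\Gamma_r(R))$ and $\epsilon$ is arbitrary, $C_r(R)\sim\Gamma_r(R)$.

(c) For both families, $P(x+1)/P(x)$ is eventually bounded by a constant less than $1$, and $\imath(x+1)/\imath(x)\to1$. Let $x_R$ be the largest $x$ with $P(x)\ge R$. Then $\imath(x_R)\le\ln(1/R)$ and $\imath(x_R)\sim\ln(1/R)$. For small $R$, the cost of $x_R$ in \eqref{eq:Gamma} exceeds $R$. Hence \eqref{eq:onesymbol} holds with $x=x_R$, which gives the lower bound.

For the upper bound, fix $\epsilon>0$. Because $t/\ln_{r-1}t$ is nondecreasing, each symbol with $P(x)\ge R^{1+\epsilon}$ has a ratio of gain to cost of at most
\[
(1+\epsilon)\frac p{1-p}\cdot\frac{\ln(1/R)}{\ln_r(1/R)} .
\]
By the geometric decay of $P$, the remaining symbols have total gain $o(R)$. Now apply (b).

(d) For $r=1$, the claim follows from (a) and (b). Let $r\ge2$, and suppose that the claim fails. By (b), there is $B\ge1$ with $\Gamma_{r+1}(R)\le B\,\Gamma_r(R)$ for all small $R$. Put $N=(2B)^3$. Outside a finite set of symbols, $\ln_{r+1}(1/P(x))\le\ln_r(1/P(x))/N$. Discarding this finite set from a vector feasible for $\Gamma_r(NR)$ gives
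\[
\Gamma_{r+1}(R)\ge\Gamma_r(NR)-O(R).
\]
Since $R=o(\Gamma_r(R))$, it follows that $\Gamma_r(NR)\le2B\,\Gamma_r(R)$ for all small $R$. By iteration, $\Gamma_r(R)\ge c_1R^{1/3}$ for some $c_1>0$ and all small $R$. On the other hand, a feasible $\theta$ has $\sum_x\theta_xP(x)\le R/(1-p)$. The Cauchy--Schwarz inequality therefore gives
\[
\Gamma_r(R)\le\Big(\frac R{1-p}\,\E[\ln^2P(X)]\Big)^{1/2},
\]
which is a contradiction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:allornothing}}

We use sources $P_{XY}=w\,\mu\times\mu+\sigma$ with $\sigma$ supported on the diagonal. Each symbol with $\sigma(x,x)>0$ has parameters $t$ and $f$ such that
\[
\mu(x)=e^{-t},\qquad\sigma(x,x)=\mu(x)f/t,\qquad1\le f\le t/2 .
\]
The total mass of $\sigma$ is at most $1/2$, so $w\ge1/2$. For such a symbol,
\[
t\le M_x\le2t,\qquad\sigma(x,x)\le a(x)\le\mu(x),\qquad b(x)\le\mu(x),\qquad\mu(x)/2\le q(x)\le3\mu(x).
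\]
With $r$ rounds, its gain and cost in Theorem~\ref{thm:bounds} therefore satisfy
\begin{align}
\text{part (b):}\quad&\text{gain}\le2f\mu(x),&&\text{cost}\ge\tfrac12(\ln_{r-1}t-8)\mu(x),\label{eq:gcb}\\
\text{part (a):}\quad&\text{gain}\ge(f-3)\mu(x),&&\text{cost}\le(\ln_{r-1}t+49)\mu(x).\label{eq:gca}
\end{align}

For (a) and (b), let $\setx$ be the disjoint union of finite sets $\setx_k$, $k\ge1$. Let $\mu$ give mass $2^{-k}$ to $\setx_k$, spread uniformly, and let all symbols of $\setx_k$ have the same parameters $t_k,f_k$. We can make $t_k=\ln(2^k|\setx_k|)$ as large as we wish. In both cases we will have $f_k\ge4^k$, so the source has infinite entropy. Using only $\setx_k$ and spending at most $R/2$, \eqref{eq:gca} gives for every number $j$ of rounds
\begin{equation}\label{eq:block}
C_j(R)\ge(f_k-3)\min\Big\{2^{-k},\ \frac{R}{2(\ln_{j-1}t_k+49)}\Big\}.
\end{equation}

(a) Put $f_k=\frac\epsilon8\ln_{r-1}t_k$, and choose $t_k$ so large that $f_k\ge4^k$ and $f_k\ge k(\ln_rt_k+49)$. Then $\ln_{r-1}t_k\ge16$. By \eqref{eq:gcb}, with $r$ rounds the gain of every symbol is at most $\epsilon$ times its cost. Hence $C_r(R)\le(1+\epsilon)R$. For $j=r+1$, the right-hand side of \eqref{eq:block} tends to infinity with $k$.

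(b) Put $f_k=4^k$, and choose $t_k$ so large that $\ln_{k-1}t_k\ge2f_k+8$. Fix $r$. By \eqref{eq:gcb}, the symbols in the sets $\setx_k$ with $k\ge r$ have gain at most twice their cost. The other symbols are finite in number, so $C_r(R)<\infty$. On the other hand, for each $k$ there is $j$ with $\ln_{j-1}t_k=1$. Then \eqref{eq:block} gives $\sup_jC_j(R)\ge(4^k-3)\min\{2^{-k},R/100\}$, which tends to infinity with $k$.

(c) Let $\setx=\{0,1\}$ and $\sigma(0,0)=0$. Give the symbol $1$ a large parameter $t$ and $f=\frac\epsilon8\ln_{r-1}t$. As in (a), $C_r(R)\le(1+\epsilon)R$. By \eqref{eq:gca}, for all small $R$,
\[
C_{r+1}(R)\ge\frac{f-3}{2(\ln_rt+49)}\,R ,
\]
and the factor in front of $R$ tends to infinity with $t$. \hfill$\square$

\section{Conclusion}\label{sec:concl}

We have determined how the number of rounds affects CR generation from low-intensity Poisson sources and, at low communication rates, from resampled sources on countably infinite alphabets. In both cases a coincidence of probability $q$ is worth about $\ln(1/q)$ nats, and with $r\ge2$ rounds each unmatched observation of the first speaker costs about $\ln_r(1/q)$ nats. The one-way capacity can thus be smaller than the two-round capacity by an unbounded factor, and on an infinite alphabet the same can happen between any two consecutive numbers of rounds for one fixed source.

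Our results for these two families are asymptotic in the intensity or in the rate. The constant in the $O(\lambda)$ term of \eqref{eq:law} remains open, as does the $r$-round capacity of the Poisson source at a fixed intensity. It would also be interesting to allow random delays between the two observations of a particle, as they occur in molecular communication.

\end{document}
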